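# Stationary Simulations for Causal Discovery with a Time-Series Adaptation of the Onion Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated time series used to validate causal discovery must be stationary and must follow a given graph. They also should not reveal that graph through their variances or explained variances. For acyclic models, the DAG-adaptation of the Onion (DaO) method controls both quantities by adding one variable at a time. With feedback there is no first variable, and the classical parameterizations of stationary vector autoregressions do not respect zero patterns.

We construct an Onion method for every time-series graph. We prove that the stationary standardized models on the graph are homeomorphic to a product of open unit balls, one per variable, in such a way that **each squared radius is exactly that variable's explained variance**. The map preserves all zeros and signs. For graphs of bounded in-degree, and for purely lagged graphs of bounded order and any density, its running time and its distortion of each coefficient are polynomial in the size of the graph and the largest signal-to-noise ratio. The key step is a maximum principle for the variances of a stable linear system. We also show that the obvious alternative, which fixes the relative sizes of each variable's coefficients and solves for their scale, always has a solution but is PPAD-hard even to approximate.

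## 1. Introduction

Causal discovery algorithms (CDAs) are often applied to systems that evolve in time and contain feedback, such as the climate, the brain, and the economy. The true graphs are rarely known, so CDAs are compared on simulated vector autoregressions (VARs). A typical design draws coefficients independently and then discards or shrinks the models that are not stationary. The resulting variances and explained variances are uncontrolled, and they can betray the graph (Lohse and Wahl, 2024; Herman et al., 2025).

For directed acyclic graphs (DAGs), Andrews and Kummerfeld (2024) introduced the DaO method, which builds on the Onion method of Ghosh and Henderson (2003). It assigns to variable $i$ a point $w_i$ in an open unit ball with one dimension per parent. These coordinates have three properties:

- **(a)** Every choice of points gives a standardized model.
- **(b)** Every standardized model on the graph arises exactly once.
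- **(c)** The fraction $R_i^2$ of the variance of variable $i$ explained by its parents is $\|w_i\|^2$.

They leave the extension to time series open. Their construction cannot simply be repeated, because it needs the correlations among a variable's parents before it chooses that variable's coefficients. Under feedback, those correlations depend on the coefficients being chosen. Stationarity adds a nonconvex constraint that couples the variables.

We prove that coordinates with all three properties nevertheless exist for every time-series graph. We call the construction the Time-series adaptation of the Onion (TaO) method. In these coordinates stationarity is automatic, and an edge is deleted by setting its coordinate to zero.

**Paper Organization.** The rest of this section lists our contributions, reviews earlier work, and motivates the choice of coordinates. Section 2 fixes notation. Section 3 constructs the TaO method and proves the main theorem. Section 4 describes the models it generates, and Section 5 compares it with designs that only rescale each equation. Section 6 concludes.

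### 1.1 Contributions

1. We prove a maximum principle: without leaving the graph, one can simultaneously raise any chosen set of nonzero explained variances and lower the others (Lemma 4).
2. We construct coordinates with properties (a)–(c) for every time-series graph (Theorem 6) and bound the cost of computing them (Theorem 7).
3. We obtain a rejection-free simulation design with unit variances and any desired joint distribution of explained variances. It has full support when that distribution has a positive density (Corollary 8).
4. We show that rescaling each equation can always achieve the same explained variances, but may have exponentially many solutions and is PPAD-hard (Proposition 9 and Theorem 10).

### 1.2 Previous Work

Reisach et al. (2021, 2023) showed that variances and coefficients of determination reveal the causal order in common simulations. Ormaniec et al. (2025) responded by standardizing each variable as it is generated. The closest work to ours is that of Herman et al. (2025), who propose a related design and take a first step toward time series. They report that their time-series data remain slightly $R^2$-sortable.

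Free coordinates for stationary models have a long history. Barndorff-Nielsen and Schou (1973) used partial autocorrelations for one variable, Ansley and Kohn (1986) treated VARs, and Heaps (2023) built priors on their construction. These parameterizations are designed for unrestricted coefficient matrices, and a missing edge generally becomes a nonlinear constraint. Roy et al. (2024) allow sparsity in the stationary precision matrix, which is a different restriction. Damping all coefficients until the model is stationary does preserve zeros, but one damping factor cannot set all the explained variances. We know of no earlier parameterization with properties (a)–(c) for arbitrary graphs.

Our last step, passing from a rank condition to global coordinates, follows the path-lifting proof of Ehresmann's (1951) fibration theorem. The new ingredient is the rank condition itself. Blondel and Tsitsiklis (1997) proved that several constrained stabilization problems are NP-hard. The problem in Section 5 differs in that it always has a solution, and our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022).

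### 1.3 Why Prescribe Explained Variances?

First, $R_i^2$ is the scale-free strength of a mechanism. Prescribing it rules out accidental near-determinism and lets a study vary the graph while holding signal strength fixed.

Second, if the $R_i^2$ are drawn independently of the graph, they carry no information about it.

Andrews and Kummerfeld also state that their distribution of radii makes DaO uniform over correlation matrices. We do not try to extend that statement, because it does not hold in general. On the chain $1\to2\to3$, their algorithm draws the squared correlation of variables 1 and 2 from $\mathrm{beta}(\frac12,\frac32)$. On the reversed chain it draws it from $\mathrm{beta}(\frac12,1)$, although both chains have the same Markov matrices. Properties (a)–(c) are unaffected.

## 2. Background

### 2.1 Lagged Graphs

A *lagged graph* $\mathcal G=(V,E)$ has vertices $V=\{1,\dots,p\}$ and edges $E\subseteq V\times V\times\{0,\dots,L\}$. The edge $e=(i,j,\ell)$ makes $X_j(t-\ell)$ a parent of $X_i(t)$. Edges of lag zero must form a DAG. All other edges are unrestricted, so feedback and autocorrelation are allowed.

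In a formula involving an edge $e$, the letters $i,j,\ell$ denote its components. Let $E_i$ be the set of edges into $i$, let $k_i=|E_i|$, and let $V_+=\{i:k_i>0\}$. For $a\in\mathbb R^E$, write $a_i$ for its restriction to $E_i$.

**Convention 1.** Vertices are numbered so that $j<i$ on every edge of lag zero. We write $X_n$ for $X_i(t)$, where $n=pt+i$, and extend vectors indexed by $V$ periodically to $\mathbb Z$. Edge $e$ then joins indices at distance
$$d_e=p\ell+i-j,\qquad 1\le d_e<N:=p(L+1).$$

### 2.2 Structural Vector Autoregressions

Coefficients $a\in\mathbb R^E$ define the model
$$X_i(t)=\sum_{e\in E_i}a_eX_j(t-\ell)+Z_i(t),$$
where the errors are uncorrelated with mean zero and variance one. Only second moments are used, so the errors need not be Gaussian.

Under Convention 1 the model reads $X=AX+Z$, with $A$ periodic, banded, and strictly lower triangular. Let $H_{nm}$ be the sum, over directed paths from $m$ to $n$, of the product of the coefficients on the path. In particular, $H_{nn}=1$.

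Let $A_\ell$ be the $p\times p$ coefficient matrix at lag $\ell$. The model is *stable* if $\det(I-\sum_\ell A_\ell\zeta^\ell)\neq0$ for all $|\zeta|\le1$. The transfer function is rational, so stability is equivalent to square-summability of the rows of $H$. The rows then decay exponentially, $X=HZ$ is stationary, and its covariances solve a nonsingular linear Lyapunov system (Lütkepohl, 2005). By a stationary model we always mean a stable one. Let $\mathcal S\subseteq\mathbb R^E$ be the open set of stable coefficients.

For $a\in\mathcal S$, let $v_i$ be the variance of $X_i(t)$ and $\Gamma_i$ the covariance matrix of its parents. Then
$$v_i=\sum_mH_{im}^2=1+a_i^\top\Gamma_ia_i,\qquad R_i^2=1-1/v_i. \tag{1}$$
The *standardized* model has error variances and coefficients
$$\omega_i=1/v_i,\qquad b_e=a_e\sqrt{\omega_i/\omega_j}. \tag{2}$$
Conversely, a stable model with unit variances and positive error variances determines $a$ through (2). We therefore identify $\mathcal S$ with the set of stationary standardized models on $\mathcal G$.

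### 2.3 Pure-Circuit

PPAD is the class of search problems for which finding a Nash equilibrium is complete. An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

## 3. Methods

We grow a model from white noise, raising all explained variances at prescribed rates. Section 3.1 shows that such a path cannot leave $\mathcal S$. Section 3.2 shows that it cannot get stuck. Section 3.3 proves the main theorem, and Section 3.4 gives the algorithm.

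### 3.1 Models with Bounded Variances

For $\bar v\geq1$, let $\mathcal S(\bar v)=\{a\in\mathcal S: v_i\le\bar v\text{ for all }i\}$.

**Lemma 1.** *The set $\mathcal S(\bar v)$ is compact, and on it $\|\Gamma_i^{-1}\|\le3\bar v^{\,k_i-1}$. If there are no edges of lag zero, then also $\|\Gamma_i^{-1}\|\le L^2(pL\bar v)^{L-1}$.*

*Proof.* Each $X_n$ has residual variance at least one after regression on any earlier variables, so $\det\Gamma_i\ge1$. Since $\operatorname{tr}\Gamma_i\le k_i\bar v$, the product of the largest $k_i-1$ eigenvalues is at most $3\bar v^{\,k_i-1}$. This gives the first bound.

Without edges of lag zero, the vector $(X(t-L),\dots,X(t-1))$ equals $I+M$ times its own errors, plus a function of earlier errors. Here $M^L=0$ and $\|M\|^2\le pL\bar v$. Its covariance matrix contains $\Gamma_i$ as a principal submatrix and dominates $(I+M)(I+M)^\top$. Expanding $(I+M)^{-1}$ gives the second bound.

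By (1), $\mathcal S(\bar v)$ is therefore bounded. It is closed because it is defined by the inequalities $\sum_mH_{im}^2\le\bar v$, and each $H_{im}$ is a polynomial in $a$. ∎

**Convention 2.** Let $\Lambda$ be the largest of $2$, $N$, $\bar v$, and the values of $\|\Gamma_i^{-1}\|$ on $\mathcal S(\bar v)$. We write $\mathrm{poly}$ for $\Lambda^C$, where $C$ is an absolute constant that may change between occurrences.

By Lemma 1, $\Lambda$ is polynomial in $N$ and $\bar v$ when the in-degree is bounded. The same holds at any density when $L$ is bounded and there are no edges of lag zero. Let $\|\cdot\|_\infty$ denote the largest absolute row sum. Equation (1) gives $\|a_i\|\le\Lambda$, and hence $\|A\|_\infty\le\Lambda^2$.

**Lemma 2.** *If $a\in\mathcal S(\bar v)$, then $\|H\|_\infty\le5\Lambda^4$. All real coefficients within distance $1/\mathrm{poly}$ of $a$ are stable. Each $\Gamma_i$ extends holomorphically to a complex ball of radius $1/\mathrm{poly}$ about $a$, where it and its first two derivatives are bounded by $\mathrm{poly}$.*

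*Proof.* Stability makes $\|H\|_\infty$ finite. Fix $n$, let $K=\lceil4\Lambda^6\rceil$, and split $(n-KN,n]$ into $K$ blocks of length $N$. On some block $(m,m+N]$, the squares $H_{nl}^2$ sum to at most $\bar v/K$. The values $|H_{nl}|$ on that block then sum to at most $\Lambda/\sqrt K$.

Every path from an index $l\le m$ to $n$ has exactly one edge that crosses from $(-\infty,m]$ to $(m,\infty)$, and this edge ends in the block. Splitting paths at that edge gives
$$\sum_{l\le m}|H_{nl}|\le\frac{\Lambda}{\sqrt K}\,\|A\|_\infty\|H\|_\infty\le\tfrac12\|H\|_\infty .$$
By Cauchy–Schwarz, the terms with $l>m$ sum to at most $\sqrt{KN\bar v}\le\Lambda\sqrt K$. Maximizing over $n$ gives $\|H\|_\infty\le2\Lambda\sqrt K\le5\Lambda^4$.

Now perturb $A$ by a complex $\Delta$ with $\|\Delta\|_\infty\le1/(10\Lambda^4)$. The new path matrix is $\sum_{h\ge0}(H\Delta)^hH$, which is holomorphic in $\Delta$ and has norm at most $10\Lambda^4$. Covariances are entries of $HH^\top$. Cauchy's estimates on a smaller ball bound their derivatives. ∎

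### 3.2 Moving the Explained Variances

Enlarging one coefficient can lower a variance, because paths can cancel. Two elementary operations avoid this problem by multiplying all paths with the same endpoints by the same factor.

- *Damping* multiplies $a_e$ by $\tau^{d_e}$, and so multiplies $H_{nm}$ by $\tau^{n-m}$.
- *Rescaling* multiplies $a_e$ by $\sigma_j/\sigma_i$, and so multiplies $H_{nm}$ by $\sigma_m/\sigma_n$. Up to units, this changes the error variances to $\sigma_i^2$.

On strongly connected graphs, these operations already suffice.

**Proposition 3.** *Let $a\neq0$ be any coefficients whose nonzero edges, ignoring lags, form a strongly connected graph on $V$. For any targets $R_i^2\in(0,1)$, exactly one stable model obtained from $a$ by damping and rescaling attains them.*

*Proof.* Define the nonnegative $p\times p$ matrix
$$Q_{ij}(\tau)=\sum_{m<i,\ m\equiv j\ (\mathrm{mod}\ p)}\tau^{2(i-m)}H_{im}^2 .$$
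It is finite exactly when the damped model is stable, which holds on an interval $(0,\tau^*)$. It is nonzero. It is also irreducible, since otherwise the transfer function, and hence its inverse, would be block triangular.

Let $D$ be diagonal with entries $(1-R_i^2)/R_i^2$. By (1), the targets are attained exactly when $(\sigma_i^2)_i$ is a positive eigenvector of $DQ(\tau)$ with eigenvalue one.

The Perron root of $DQ(\tau)$ is continuous and strictly increasing, and it tends to zero with $\tau$. As $\tau\uparrow\tau^*$, some entry diverges. By irreducibility that entry lies on a cycle of positive nondecreasing entries, so the root diverges too. The Perron–Frobenius theorem now gives a unique $\tau$, and a unique $\sigma$ up to a common factor. ∎

This does not give global coordinates. Two disconnected feedback loops need two damping factors, yet arbitrarily weak edges between them would force a common one. The next lemma lets the damping vary between variables. That reintroduces cancellation, but a sufficiently strong rescaling absorbs it.

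**Lemma 4 (maximum principle).** *Let $a\in\mathcal S(\bar v)$, $\eta=\Lambda^{-7}$, and $\alpha\in\{-1,1\}^V$. In the direction*
$$\dot a_e=\xi_ea_e,\qquad \xi_e=\alpha_i-\alpha_j+\eta\,d_e\,\alpha_i,$$
*every variance satisfies $\alpha_n\dot v_n\ge\eta\,(v_n-1)$.*

*Proof.* Fix $n$. The direction is linear in $\alpha$, so we may assume $\alpha_n=1$. Put $\gamma=1-\alpha\in\{0,2\}^V$, so that $\gamma_n=0$ and
$$\xi_e=\eta d_e+(\gamma_j-\gamma_i)-\eta d_e\gamma_i .$$
We compute the contribution of each term to $\dot v_n$.

The first term is a damping. It contributes $2\eta T$, where
$$T=\sum_{m<n}(n-m)H_{nm}^2\ \ge\ v_n-1 .$$

The second term is a rescaling. Since $\gamma_n=0$, it contributes $2\sum_{m\le n}\gamma_mH_{nm}^2$.

For the third term, define
$$S_m=\sum_{l<m}(m-l)A_{ml}X_l,\qquad s_m=\operatorname{Cov}(S_m,X_n).$$
Because $\dot X=H\dot AX$, this term contributes $-2\eta\sum_{m\le n}\gamma_mH_{nm}s_m$. Completing the square in each $H_{nm}$ and using $0\le\gamma_m\le2$ gives
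$$\dot v_n=2\eta T+2\sum_{m\le n}\gamma_m\left(H_{nm}^2-\eta H_{nm}s_m\right)\ \ge\ 2\eta T-\eta^2\sum_{m\le n}s_m^2 .$$

We have $\operatorname{Var}S_m\le N^2\|A\|_\infty^2\bar v\le\Lambda^7$. Moreover, $S_m$ involves only the errors $Z_l$ with $l<m$. Cauchy–Schwarz therefore gives
$$\sum_{m\le n}s_m^2\le\Lambda^7\sum_{m\le n}\sum_{l<m}H_{nl}^2=\Lambda^7\,T .$$
Hence $\dot v_n\ge\eta T\ge\eta(v_n-1)$. ∎

### 3.3 Generalizing the Onion Method to Lagged Graphs

For $i\in V_+$, write $a_i=r_iu_i$ with $r_i\ge0$ and $\|u_i\|=1$. Let $\mathcal M$ be the set of pairs $(r,u)$ for which $a\in\mathcal S$. Define
$$g_i=(u_i^\top\Gamma_iu_i)^{1/2},\qquad F_i(r,u)=r_ig_i .$$
By (1), $F_i^2=v_i-1$ is the signal-to-noise ratio of variable $i$. The map $F$ is analytic on a neighborhood of $\mathcal M$. When $a\in\mathcal S(\bar v)$, we have $\Lambda^{-1/2}\le g_i\le\Lambda$.

We allow two kinds of motion: the radial fields $\partial/\partial r_i$, and one rotation for each pair of distinct edges $e,f\in E_i$,
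$$T_{ef}=u_e^2u_f^2\left(u_f\frac{\partial}{\partial u_e}-u_e\frac{\partial}{\partial u_f}\right).$$
The factor $u_e^2u_f^2$ keeps a coefficient from being pushed to zero.

Fix $\mu\in(0,1]$. Smaller values will discourage rotation, and $\mu=1$ is a valid default. Let $J$ be the matrix whose columns are the derivatives of $F$ along the fields $\partial/\partial r_i$ and $\mu T_{ef}$.

**Lemma 5.** *Let $(r,u)\in\mathcal M$ with $a\in\mathcal S(\bar v)$. For every sign vector $\alpha$, there is a vector $z$ with $\|z\|\le\mathrm{poly}/\mu$ and $\alpha_i(Jz)_i\ge1$ for all $i\in V_+$. Consequently, $\|J^\top\lambda\|\ge\mu\|\lambda\|/\mathrm{poly}$ for all $\lambda$.*

*Proof.* Take $\xi$ from Lemma 4 and let $\bar\xi_i=\sum_{e\in E_i}u_e^2\xi_e$. In polar coordinates, the direction of that lemma is
$$D_1:\qquad\dot r_i=\bar\xi_ir_i,\qquad\dot u_e=(\xi_e-\bar\xi_i)u_e .$$
Along $D_1$ we have $\alpha_i\dot F_i\ge\eta F_i/2$. This follows from Lemma 4 when $r_i>0$, and both sides vanish when $r_i=0$.

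Let $D_2$ be the direction $\dot r_i=\alpha_i$, $\dot u=0$. By Lemma 2, there is $P=\mathrm{poly}$ such that along $D_2$,
$$\alpha_i\dot F_i=g_i+\alpha_ir_i\dot g_i\ge\Lambda^{-1/2}-PF_i .$$
Along $D_2+(2P/\eta)D_1$ we therefore have $\alpha_i\dot F_i\ge\Lambda^{-1/2}$ for all $i\in V_+$.

The radial components of this direction are at most $\mathrm{poly}$. Its angular part is the sum, over pairs of edges into the same vertex, of
$$\frac{2P}{\eta}(\xi_e-\xi_f)\,u_eu_f\left(u_f\frac{\partial}{\partial u_e}-u_e\frac{\partial}{\partial u_f}\right).$$
Delete the terms with $|u_eu_f|<\delta$. By Lemma 2, this changes each $\dot F_i$ by at most $\delta\cdot\mathrm{poly}$, which is less than $\Lambda^{-1/2}/2$ for some $\delta=1/\mathrm{poly}$. Each remaining term is $\mu T_{ef}$ times a number of size at most $\mathrm{poly}/\mu$. Multiplying the resulting direction by $2\Lambda^{1/2}$ gives $z$.

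Finally, choose $\alpha_i$ to agree in sign with $\lambda_i$. Then $\|J^\top\lambda\|\,\|z\|\ge\lambda^\top Jz\ge\|\lambda\|$. ∎

We can now define the coordinates. Let
$$\mathcal B=\{w\in\mathbb R^E:\|w_i\|<1\text{ for all }i\},$$
where $\|w_i\|=0$ if $i$ has no parents. Given $w\in\mathcal B$, put
$$\omega_i=1-\|w_i\|^2,\qquad c_i=\frac{\|w_i\|}{\sqrt{\omega_i}},\qquad \tilde w_e=w_e\sqrt{\omega_j},\qquad u_i^0=\frac{\tilde w_i}{\|\tilde w_i\|}. \tag{3}$$
If $w_i=0$, let $u_i^0$ be any unit vector. Starting from $(0,u^0)$, solve the following equation for $0\le s\le1$:
$$\frac{d(r,u)}{ds}=\sum_iz_i\frac{\partial}{\partial r_i}+\mu\sum_{\{e,f\}}z_{ef}T_{ef},\qquad z=J^\top(JJ^\top)^{-1}c . \tag{4}$$
Thus $z$ is the shortest vector with $Jz=c$. Let $\Phi(w)$ be the coefficients $(r_iu_i)_i$ at $s=1$.

**Theorem 6.** *For every lagged graph, $\Phi$ is a homeomorphism from $\mathcal B$ onto $\mathcal S$. It is an analytic diffeomorphism on the set where $w_i\neq0$ for all $i\in V_+$. Let $b$ be the standardized coefficients of $\Phi(w)$, and take $\bar v=\max_i(1-\|w_i\|^2)^{-1}$. Then:*

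1. *$R_i^2=\|w_i\|^2$ for every $i$.*
2. *If $w_e=0$, then $b_e=0$. Otherwise $1/\mathrm{poly}\le b_e/w_e\le\mathrm{poly}$.*
3. *The restriction of $\Phi$ to $\{w_e=0\}$ is the corresponding map for the graph without $e$.*
4. *If $\|(\partial F/\partial r)^{-1}\|\le K$ along the solution of (4), there are numbers $h_i>0$ with $|h_iw_e/b_e-1|\le\mu K\|c\|$ whenever $w_e\ne0$.*

*Proof.* **Existence.** By Lemma 5, the right side of (4) is analytic near $\mathcal M$. It is linear in $c$ and tangent to the spheres. Along a solution, $dF/ds=Jz=c$, so $F=sc$. The solution therefore keeps $r\geq0$ and $a\in\mathcal S(\bar v)$. This set is compact by Lemma 1, so the solution exists up to $s=1$. There $v_i=1+c_i^2=1/\omega_i$, which proves part 1.

**Inversion.** Let $\Psi(c,u^0)\in\mathcal M$ be the endpoint, for any $c\geq0$ and any unit vectors $u_i^0$. Given $x\in\mathcal M$, put $c=F(x)$ and run (4) backward from $x$ for unit time. Now $F=(1-s)c$, so this solution also exists. It ends where $F=0$, that is, at a point $(0,u^0)$. By uniqueness of solutions, this procedure inverts $\Psi$. Solutions depend analytically on initial values and parameters, so $\Psi$ and its inverse are analytic.

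**Zero rows.** Suppose $c_i=0$. Then $r_i=0$ throughout, and the $i$th equation of $Jz=c$ reads $g_iz_i=0$. The columns for rotations of $u_i$ vanish, so the shortest $z$ gives them weight zero. The remaining equations are those of the graph with no edges into $i$. Hence $u_i$ stays constant and has no effect on the other coordinates.

It follows that $\Psi$ induces a bijection from the vectors $(c_iu_i^0)_i\in\mathbb R^E$ to the vectors $(r_iu_i)_i\in\mathcal S$. Both polar coordinate maps are continuous proper surjections, hence quotient maps, so this bijection is a homeomorphism. The map $w\mapsto(c_iu_i^0)_i$ is a homeomorphism from $\mathcal B$ onto $\mathbb R^E$: the norms $c_i$ determine $\omega$, and then $u_i^0$ determines the direction of $w_i$. All these maps are analytic diffeomorphisms away from zero rows.

**Coefficients.** Equation (4) has the form
$$\frac{du_e}{ds}=\mu u_e^2\sum_{f\in E_i\setminus\{e\}}\pm z_{ef}u_f^3 .$$
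Thus $u_e$ is either always zero or never zero. In the first case all fields $T_{ef}$ vanish. Together with the treatment of zero rows, this proves part 3 and the first statement of part 2.

In the second case, $|d(1/u_e)/ds|\le\mu\|z\|$. Since $|u_e|\le1$ throughout, the initial and final values satisfy
$$\max\left(\left|\frac{u_e^0}{u_e}-1\right|,\ \left|\frac{u_e}{u_e^0}-1\right|\right)\le\mu\max_s\|z\| . \tag{5}$$
By (2), (3), and $r_i=c_i/g_i$,
$$\frac{b_e}{w_e}=h_i\,\frac{u_e}{u_e^0},\qquad h_i=\frac{\|w_i\|}{g_i\|\tilde w_i\|}\in[\Lambda^{-1},\Lambda].$$
Lemma 5 bounds the right side of (5) by $\mathrm{poly}$, which proves part 2. Under the hypothesis of part 4, $Jz=c$ has a purely radial solution of norm at most $K\|c\|$. The shortest solution is no longer, so (5) proves part 4. ∎

Part 4 says that, for small $\mu$, the method nearly preserves the direction of each $w_i$ whenever radial motion alone is well conditioned. This holds for every graph when $w$ is small, because $\partial F/\partial r=I$ at $r=0$. It also holds for every $w$ when the graph has no cycles or self-loops after lags are ignored. In that case $\partial F/\partial r$ is triangular with diagonal entries $g_i$, and Lemma 1 gives a bound $K$ independent of $\mu$.

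**Remark.** For any targets $\rho_i\in[0,1)$, the function $\sum_{i\in V_+}(R_i-\rho_i)^2$ has no local minimum on $\mathcal S$ with positive value. Lemma 5 supplies a descent direction when $\alpha_i=1$ for $R_i\le\rho_i$ and $\alpha_i=-1$ otherwise.

### 3.4 The Time-Series Adaptation of the Onion Method

> **Algorithm 1:** $\mathtt{TaO}(\mathcal G,\pi)$
>
> **Input:** a lagged graph $\mathcal G$ and a distribution $\pi$ on $(0,1)^{V_+}$
>
> **Output:** coefficients $b$ and error variances $\omega$
>
> 1. Draw $(R_i^2)_{i\in V_+}$ from $\pi$.
> 2. Draw each $w_i$ independently and uniformly from the sphere of radius $R_i$.
> 3. Compute $\omega$, $c$, and $u^0$ from (3).
> 4. Integrate (4) from $(0,u^0)$ to $s=1$.
> 5. Return $\omega$ and $b_e=r_iu_e\sqrt{\omega_i/\omega_j}$.

**Theorem 7.** *Both $\Phi$ and $\Phi^{-1}$ can be evaluated to accuracy $\varepsilon$ using a number of arithmetic operations and square roots that is polynomial in $\Lambda$, $1/\mu$, and $\log(1/\varepsilon)$.*

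*Proof.* By Lemmas 2 and 5, there is an integer $B=(\Lambda/\mu)^{O(1)}$ such that the right side of (4) is holomorphic and bounded by $B$ within complex distance $1/B$ of the exact trajectory. By Cauchy's estimate, its derivative is at most $2B^2$ within half that distance.

A solution starting within $1/(4B)$ of the trajectory is holomorphic for complex times up to $1/(2B^2)$, and it moves by less than one. Over a step of length $1/(4B^2)$, its Taylor polynomial of degree $n$ therefore has error at most $2^{-n}$. By Gronwall's inequality, $4B^2$ such steps accumulate error at most $4B^2\exp(2B^2)2^{-n}$. Taking $n=O(B^2+\log(1/\varepsilon))$ gives the required accuracy and keeps every step within $1/(4B)$ of the trajectory.

The right side of (4) is evaluated by solving the Lyapunov system and its derivatives, taking square roots, and solving one further linear system. Performing these operations on truncated power series yields the first $n$ Taylor coefficients of a solution in a number of operations polynomial in $N$ and $n$. The inverse map uses the same equation in reverse. ∎

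## 4. Evaluation of Parametric Models

**Corollary 8.** *The output of Algorithm 1 has the following properties.*

1. *It is stationary, every variable has variance one, and the explained variances have joint distribution $\pi$.*
2. *If $\pi$ has a positive density, the model has a density that is positive almost everywhere on $\mathcal S$.*
3. *Given the radii, the signs of the coefficients are independent and uniform, and $\Pr(|b_e|\le\delta R_i)\le\delta\cdot\mathrm{poly}$ for every edge and every $\delta>0$.*
4. *Every root of $\det(I-\sum_\ell A_\ell\zeta^\ell)$ has modulus at least $1+1/\mathrm{poly}$.*

*Proof.* Parts 1 and 2 follow directly from Theorem 6. A coordinate of a uniform unit vector in $\mathbb R^k$ lies in $[-x,x]$ with probability at most $\sqrt k\,x$, so part 3 follows from Theorem 6(2). For part 4, Lemma 2 shows that multiplying each $a_e$ by $\tau^\ell$ preserves stability for some $\tau=1+1/\mathrm{poly}$. This operation divides the roots by $\tau$. ∎

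Suppose there are no edges of lag zero and every variable has a parent, for example its own past. Regressing $X_i(t)$ on the whole past, with or without the other present variables, leaves exactly its own error. The coefficient of determination is therefore $R_i^2$. If the $R_i^2$ are drawn independently from one continuous distribution, their ranking is uniformly random and independent of the graph. At the population level, this removes varsortability and the time-series $R^2$-sortability of Herman et al. (2025) at every size and density, while retaining full support.

The coordinates also give priors. By Theorem 6(3), any distribution on $\mathcal B$ that sets some coordinates to zero induces a sparse prior supported on stationary models. Its distribution of explained variances is that of the squared radii.

## 5. Comparison with Designs That Fix Directions

A simpler design would fix the direction of each standardized coefficient vector $b_i$ and solve only for its length. This section shows why the TaO method must sometimes rotate these directions.

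### 5.1 Existence without Uniqueness

**Proposition 9.** *On every lagged graph, every choice of directions $b_i/\|b_i\|$ and explained variances $R_i^2\in(0,1)$, for $i\in V_+$, is attained by a stationary standardized model. When $4$ divides $p$, some such choices are attained by at least $3^{p/4}$ models.*

*Proof.* By (2), the given data determine the directions $u_i$ and a positive target for $F$. Fix $u$ and allow $r$ to have either sign. By Lemma 1, $F(\cdot,u)$ is a proper map from the open set of stable $r$ to $\mathbb R^{V_+}$. The only preimage of zero is zero, where the derivative is the identity. The map thus has Brouwer degree one and is surjective. Since $r_i$ has the sign of $F_i$, every preimage of the target is positive.

For the second claim, let $U$ be white noise, let $\omega=10^{-5}$, and put $W=5Y^++5Y^--10C$. For $x>0$, consider
$$C(t)=\sqrt{1-\omega}\,U(t-1)+\sqrt\omega\,Z(t),$$
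$$Y^\pm(t)=x\sqrt{1-\omega}\,\big(U(t-1)\pm W(t-1)\big)+\sqrt\omega\,Z^\pm(t).$$
The directions do not depend on $x$. The term $W(t-1)$ cancels in $W(t)$, so all four variables are finite moving averages and the model is stable. It is standardized exactly when
$$x^2\big(1+100(1-\omega)(1-x)^2+150\,\omega\big)=1 .$$
At $x=0,\ 0.5,\ 0.99,\ 1$, the left side is respectively below, above, below, and above one. This gives three models with the same directions and explained variances. Disjoint copies give $3^{p/4}$. ∎

In particular, no map that satisfies (c) and preserves every direction can reach all stationary models.

### 5.2 Computational Hardness

**Theorem 10.** *There is a constant $\varepsilon>0$ for which the following problem is PPAD-hard. The input is a graph with all lags equal to one and in-degree at most seven, together with nonzero rational vectors $\theta_i\in\mathbb Q^{E_i}$. The output is a rational $a\in\mathcal S$ whose standardization satisfies*
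$$R_i^2\ge1-\varepsilon,\qquad\left\|\frac{b_i}{\|b_i\|}-\frac{\theta_i}{\|\theta_i\|}\right\|\le\varepsilon\qquad\text{for all }i\in V_+ .$$

*Proof.* A solution exists by Proposition 9 and continuity. We reduce from Pure-Circuit. All variables below are standardized.

**Cells.** A cell $g$ has four variables. The variable $U_g$ has no parents. The variable $C_g$ has the single parent $U_g$, with positive direction. The variables $Y_g^\pm$ have the directions given by the linear forms $U_g\pm W_g$, where
$$W_g=\sum_h\Big(\tfrac12\beta_{gh}(Y_h^++Y_h^-)-\beta'_{gh}C_h\Big).$$
The sum runs over at most two distinct cells. The rational constants $\beta_{gh},\beta'_{gh}$ come from a fixed finite set chosen below.

In any solution, put $x_g=(1+\operatorname{Var}W_g)^{-1/2}$. All lags equal one, so $U_g(t)$ is uncorrelated with $W_g(t)$. Both forms $U_g\pm W_g$ therefore have standard deviation $1/x_g\ge1$. The conditions of the theorem now give, with errors $O(\sqrt\varepsilon)$ in $L^2$,
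$$C_g(t)\approx U_g(t-1),\qquad Y_g^\pm(t)\approx x_g\big(U_g(t-1)\pm W_g(t-1)\big).$$
The implied constants depend only on the finite set of coefficients, because each variable has unit variance and at most seven parents.

Substituting into $W_g$ gives $W_g(t)\approx\sum_h(\beta_{gh}x_h-\beta'_{gh})U_h(t-1)$. Hence
$$x_g=\Big(1+\sum_h(\beta_{gh}x_h-\beta'_{gh})^2\Big)^{-1/2}+O(\sqrt\varepsilon). \tag{6}$$

**Thresholds.** Place two cells in series. The first has inputs $x,y\in[0,1]$, with $\beta=\kappa$ and $\beta'=0$. The second takes the first as its only input, with $\beta=\beta'=2/(\kappa\tau)^2$. Without the error term in (6), the output converges uniformly, as $\kappa\to0$, to
$$f_\tau(x,y)=\big(1+(x^2+y^2)^2/\tau^4\big)^{-1/2}.$$
Write $f_\tau(x)$ for the one-input version. We use only $\tau\in\{10^{-3},10^{-2}\}$. By choosing first $\kappa$ and then $\varepsilon$ as small constants, we can realize these functions and their twofold compositions with error below $10^{-4}$.

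**Gates.** Represent each circuit node by the last cell in the construction for its output. Decode a value below $0.0009$ as $0$, a value above $0.6$ as $1$, and any other value as $\bot$. This can be done in polynomial time by solving the Lyapunov system and approximating each value to within $10^{-5}$. A decoded $0$ then has true value at most $10^{-3}$, and a decoded $1$ has true value at least $1/2$.

Implement NOR by $f_{0.01}(x,y)$. If both inputs are at most $10^{-3}$, this exceeds $0.99$. If either is at least $1/2$, it is at most $0.0004$.

Implement the two outputs of PURIFY by $f_{0.01}(f_\tau(x))$, for $\tau=10^{-3}$ and $\tau=10^{-2}$. This composition is at most $0.0002$ when $x\le\tau$, and at least $2^{-1/2}$ when $x\ge10\tau$. Both outputs therefore copy a decoded $0$ or $1$. For any input, either $x\ge10^{-2}$ and the first output is $1$, or $x\le10^{-2}$ and the second is $0$.

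All these bounds leave room for the stated errors. The decoded values thus solve the Pure-Circuit instance, and the graph has size linear in the circuit. ∎

The same instances apply to a stationary version of internal standardization (Ormaniec et al., 2025), in which each variable is a weighted sum of standardized parents plus unit noise, rescaled to variance one. With weights $\theta_i/\sqrt\varepsilon$, any such model has the prescribed directions and satisfies $R_i^2\ge1-\varepsilon$.

## 6. Discussion

Stationarity couples the coefficients of a VAR, but it places no joint restriction on the explained variances of its variables. The stationary models on any graph split into freely chosen explained variances and a product of spheres. The TaO method computes this splitting.

### 6.1 Insights into the Difficulty of Simulating Feedback

Acyclic designs standardize a model by rescaling one equation at a time. With feedback, these rescalings form a fixed-point problem that can encode any problem in PPAD. The TaO method avoids it by also allowing weight to move between a variable's parents, and the maximum principle shows that this freedom always suffices.

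### 6.2 Limitations

First, we do not claim that the TaO method is uniform over autocorrelations, and statistics other than variances and explained variances may still be informative about the graph. Second, $R_i^2$ refers to regression on parents. With edges of lag zero or hidden variables, it can differ from regression on all other observed variables. Third, our bound on $\Lambda$ can be exponential outside the two cases following Convention 2. Fourth, we count arithmetic operations, have not optimized the exponents, and report no experiments. Finally, Theorem 10 is a worst-case result and does not rule out fast rescaling for typical random inputs.

### 6.3 Future Directions

1. Remove the dependence on collinearity among parents from the running time.
2. Treat correlated errors and cycles at lag zero.
3. Determine the smallest distortion of directions achievable in polynomial time.
4. Compare time-series CDAs on TaO simulations.
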